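# Facilitating Matches When Agents May Refuse: Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A facilitator asks agents on an allocation platform to relax their restrictions. It promises that every agent who agrees will be served, and that every agent who was sure to be served still is. Trabelsi et al. (ECAI 2025) showed how to maximize the allocation size obtained when all agents agree. We study one round of advice in which each agent accepts or refuses its whole request. Assuming P ≠ NP, we determine the thresholds of polynomial-time approximation in three settings.

(i) Agents comply independently with known probabilities, and all promises must hold with probability at least $1-\varepsilon$, for a fixed $\varepsilon\in(0,1)$. If each of the $m$ resources has capacity at least $\alpha\ln m$, the asymptotic threshold for the expected allocation size is the root $\theta\in(0,1)$ of $\alpha(\theta-1-\ln\theta)=1$. With unit capacities and a common compliance probability $p\in(0,1)$, it is $\min\{p,1/(1+p)\}$.

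(ii) With unit capacities, a common $p\in(0,1)$, and promises that may never fail, the threshold for the expected number of added matches is $p$.

(iii) With unit capacities and promises that must survive any $k$ refusals, for a fixed $k\ge1$, the threshold for the size under full compliance is $1/2$.

The algorithms respect a budget on the requests. The hardness results hold without a budget.

## 1 Introduction

Platforms that allocate housing, classrooms or places in activities usually run a fixed procedure on the compatibilities that users report. An outside party cannot change this procedure, but it can ask users to be more flexible. Trabelsi, Adiga, Aumann, Kraus and Ravi [1] call such a party a *facilitator*. In their model the platform returns an arbitrary maximum allocation, so an agent is *guaranteed* only if every maximum allocation serves it. The facilitator makes two promises:

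(i) *No harm:* an agent that was guaranteed before the advice remains guaranteed.

(ii) *Benefit to relaxers:* an agent that follows the advice is guaranteed.

The *weak* form of these promises applies when everybody complies. The *strong* form applies whoever complies. Trabelsi et al. give polynomial algorithms for both forms, with the size under full compliance as the objective. Their experiments show that neither form is better at all compliance rates. When compliance is high but imperfect, they leave the choice to the facilitator's judgment.

This raises the question of how well a facilitator can do when it expects refusals. It would like to overbook, and to ask some agents to make room for others. But it does not assign the seats. A seat that it frees for a relaxer may be given to an agent who was never asked, and one refusal can break a promise made elsewhere in the market.

**Summary of Contributions.**

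*(a) Exact thresholds.* We consider promises that hold with high probability, promises that always hold, and promises that survive $k$ refusals. In each row below, every ratio under the threshold is achievable in polynomial time. No ratio above it is achievable unless P = NP. The parameters $\varepsilon,p\in(0,1)$, $\alpha>0$ and $k\ge1$ are fixed, and compliance is independent in the first three rows.

| Promises must hold | Instances | Objective | Threshold |
|---|---|---|---|
| with probability $\ge1-\varepsilon$ | capacities $\ge\alpha\ln m$, arbitrary probabilities | expected size | root in $(0,1)$ of $\alpha(\theta-1-\ln\theta)=1$ |
| with probability $\ge1-\varepsilon$ | one-to-one, common probability $p$ | expected size | $\min\{p,\frac1{1+p}\}$ |
| always | one-to-one, common probability $p$ | expected added matches | $p$ |
| under at most $k$ refusals | one-to-one | size under full compliance | $1/2$ |

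The first row is asymptotic: the algorithm needs a large number $m$ of resources and may lose one further match.

*(b) Polynomial algorithms.* The first row uses a new algorithm (Theorem 1). Its ratio holds even against advice that makes no promises, and it tends to 1 as $\alpha$ grows. The other rows are attained by the kind of advice that Trabelsi et al. compute for their strong guarantee (Theorem 2). That advice never overbooks and ignores the probabilities, yet no efficient algorithm has a better worst-case ratio.

*(c) Matching hardness results.* Three rows follow from one construction, a small reserve of seats that can absorb refusals only if a given formula is satisfiable (Theorems 3 and 4). The third row uses a reduction from Label Cover (Theorem 5). In particular, the tractability of the weak guarantee is fragile. The one-to-one problem is solvable exactly at $p=1$ and at $k=0$, but its threshold tends to $1/2$ as $p\to1$ and equals $1/2$ at $k=1$.

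## 2 Related Work

**Advice on allocation platforms.** The closest work is [1], from which we take the model and the two promises. Advice to a single agent is studied in [2]. Chiang et al. [3] limit the number of recommendations per program in a school match so as to avoid congestion. Their platform and their notion of safety differ from ours.

**Matching with random acceptance.** Epstein and Ma [4] study simultaneous job offers with a linear penalty for exceeding capacity. Liu et al. [5] and Ekbatani et al. [6] offer a task to several workers who may decline. Stochastic matching has been studied with few queries [7] and with sequential queries that commit the matched pair [8]. In these models the party making the offers also controls the final assignment. Here the promises concern every maximum allocation that a third party might choose.

**Modifying the graph for robustness.** Hommelsheim et al. [9] add edges so that a perfect matching survives an edge failure. In that problem an extra edge never destroys feasibility, whereas an extra relaxation can break a promise.

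**Techniques.** Lemma 1 rests on the Dulmage–Mendelsohn decomposition [10], and its third part is close to the notion of an envy-free matching [11]. Scaling capacities before applying a Chernoff bound goes back to Raghavan and Thompson [12]. Lemma 3 is a version of the rounding argument of Beck and Fiala [13].

## 3 Definitions and Problem Formulation

### 3.1 Preliminaries

**The setting.** There are a set $X$ of $n$ agents, a set $Y$ of $m$ resources with positive integer capacities $c_y$, and disjoint sets $E,E_R\subseteq X\times Y$ of *compatible* and *relaxable* pairs. The instance is *one-to-one* if all capacities are 1. Each relaxable pair has a cost $\rho(x,y)>0$, and there is a budget $\beta\in[0,\infty]$. All finite inputs and fixed parameters are rational.

**Allocations.** An allocation in $H\subseteq X\times Y$ is a subset of $H$ that uses each agent at most once and each resource $y$ at most $c_y$ times. Let $\mu(H)$ be the maximum size of an allocation. Let $\Gamma(H)$ be the set of agents served by every maximum allocation. We write $X(H)$ for the agents that occur in $H$, and $H-S$ for $H$ without the pairs of the agents in $S$. Augmenting paths turn any allocation into a maximum one that still serves all of its agents.

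**Advice and compliance.** An *advice* is a set $A\subseteq E_R$ of total cost at most $\beta$. The agents of $X(A)$ are *asked*. If $T\subseteq X$ is the set of agents willing to comply, the platform receives $E\cup A[T]$, where $A[T]=\{(x,y)\in A:x\in T\}$. Under *random compliance*, each $x$ belongs to $T$ independently with a known probability $p_x\in(0,1]$. We put

$$\operatorname{val}(A)=\mathbb E\,\mu(E\cup A[T]),\qquad \operatorname{gain}(A)=\operatorname{val}(A)-\mu(E).$$

**Tail bounds.** Let $\psi(\theta)=\theta-1-\ln\theta$. This function decreases from $\infty$ to $0$ on $(0,1]$. Let $\theta_\alpha\in(0,1)$ solve $\alpha\psi(\theta)=1$. If $L$ is a sum of independent 0/1 variables with mean at most $\theta c$, where $0<\theta<1$, Markov's inequality for $\theta^{-L}$ gives

$$\Pr[L\ge c]\le e^{-c\psi(\theta)}.\tag{1}$$

We also use Hoeffding's inequality [14]: a sum of $N$ independent variables in $[0,J]$ exceeds its mean by at least $w$ with probability at most $\exp(-2w^2/(NJ^2))$. The same bound holds below the mean.

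### 3.2 Participation Guarantees

A set $F\subseteq E_R$ is *safe* if $\Gamma(E)\cup X(F)\subseteq\Gamma(E\cup F)$. An advice $A$ is

- *strong* if $A[T]$ is safe for every $T$;
- *$k$-tolerant* if $A[T]$ is safe whenever $|X\setminus T|\le k$.

The *risk* of $A$ is the probability that $A[T]$ is not safe under random compliance.

Being 0-tolerant is the weak guarantee WNH-WB of [1]. The strong guarantee SNH-SB of [1] quantifies over all subsets of pairs. It coincides with ours when each agent is asked about at most one pair, as in the output of both of our algorithms.

**Lemma 1.** *Let $F\subseteq E_R$ and $H=E\cup F$.*

1. *For $S\subseteq X$, we have $S\subseteq\Gamma(H)$ if and only if $\mu(H)=\mu(H-S)+|S|$.*
2. *If $X(F)\subseteq\Gamma(H)$, then $F$ is safe.*
3. *Let $Z$ be the set of $H$-neighbors of a set $V\subseteq Y$. If some allocation in $H$ places all of $Z$ in $V$, then $Z\subseteq\Gamma(H)$.*
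4. *If a maximum allocation in $H$ places an agent of $\Gamma(H)$ in $y$, then all $H$-neighbors of $y$ are in $\Gamma(H)$.*

**Proof of Lemma 1.** (1) Always $\mu(H)\le\mu(H-S)+|S|$, and the inequality is strict if some maximum allocation misses an agent of $S$. Conversely, augment a maximum allocation of $H-S$ to one of $H$. It serves $\mu(H-S)$ agents outside $S$, and it serves all of $S$ if $S\subseteq\Gamma(H)$.

(2) Let $S=X(F)$ and $x\in\Gamma(E)\setminus S$. Augmenting a maximum allocation of $E-S$ to one of $E$ adds no agent outside $S$. Hence $x\in\Gamma(E-S)$. Since $H-S=E-S$, part (1) gives $\mu(H)=\mu(H-(S\cup\{x\}))+|S|+1$. By part (1) again, $x\in\Gamma(H)$.

(3) An allocation in $H-Z$ does not use $V$, so it can be combined with the given placement of $Z$. Apply part (1).

(4) Split the resources into unit seats and fix the maximum allocation. The agents outside $\Gamma(H)$ are exactly those reachable from an unserved agent by an alternating path [10]. An agent whose seat is adjacent to a reachable agent is itself reachable. ∎

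### 3.3 Problem Statement

**Definition 1.** Given an instance, the facilitator solves one of the following problems.

- *Bounded Risk:* maximize $\operatorname{val}(A)$ over advice of risk at most $\varepsilon$. The optimum is $\mathrm{OPT}_\varepsilon$.
- *Strong Gain:* maximize $\operatorname{gain}(A)$ over strong advice.
- *$k$-Tolerance:* maximize $\mu(E\cup A)$ over $k$-tolerant advice.

Thus $\mathrm{OPT}_1$ is the optimum with no promises. When $\beta=\infty$, it is also the optimum of a facilitator that makes no promises and knows $T$ in advance.

All algorithms are deterministic. An algorithm for Bounded Risk has *asymptotic ratio* $\tau$ if there are constants $m_0$ and $b$ such that, whenever $m\ge m_0$, it returns advice of risk at most $\varepsilon$ and value at least $\tau\,\mathrm{OPT}_\varepsilon-b$.

### 3.4 An example

Suppose that $L$ courses are all compatible with the same $L-1$ classrooms. Each could also use one distant classroom, which is idle. Under full compliance it suffices to ask one course. If courses comply with probability $p$, this advice has gain $p$.

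Asking all $L$ courses is also strong advice, because all of them are served as soon as one complies. Its gain is $1-(1-p)^L$. So overbooking can be entirely safe, and it can increase the gain by a factor close to $1/p$.

## 4 Algorithmic Solutions

### 4.1 Resources with large capacities

Let all capacities be at least $C$, and let $\theta\in(0,1)$ satisfy $\theta C\ge4$. We use a linear program with variables $s_{xy}\ge0$ for $(x,y)\in E_R$ and $z_{xy}\ge0$ for $(x,y)\in E$. The first represents a request, and the second the use of a compatible pair. Variables of other pairs are zero. Write $s_x=\sum_y s_{xy}$ and $\lambda_y=\sum_x(p_xs_{xy}+z_{xy})$. The program is

$$
\begin{aligned}
\text{maximize }\ &\textstyle\sum_y\lambda_y\\
\text{subject to }\ &s_x\le1,\quad p_xs_x+\textstyle\sum_y z_{xy}\le1&&(x\in X),\\
&\lambda_y\le\theta c_y-4&&(y\in Y),\\
&\textstyle\sum_{(x,y)\in E_R}\rho(x,y)s_{xy}\le\beta .
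\end{aligned}\tag{2}
$$

Spare capacity alone does not protect a relaxer, because unserved agents may compete for it. The secondary objective in line 1 below removes this competition.

**Algorithm 1**

1. Among the optimal solutions of (2), find one that minimizes $\sum_x p_xs_x$.
2. For each agent define $d_x\in\mathbb R^Y$ by $d_x(y)=z_{xy}/(1-p_xs_x)$. Put $d_x=0$ if $p_xs_x=1$.
3. Give each agent $x$ the following *options*, where $\mathbf e_y$ is a unit vector.
   - For $(x,y)\in E_R$, option $y$ has weight $s_{xy}$, cost $\rho(x,y)$ and vector $p_x\mathbf e_y+(1-p_x)d_x$.
   - The empty option has weight $1-s_x$, cost 0 and vector $d_x$.
4. Use Lemma 3 to choose one option per agent. Return the pairs $(x,y)$ for which $x$ received option $y$.

The option vectors are nonnegative and have coordinate sums at most 1. Their weighted sum over all agents is $(\lambda_y)_{y\in Y}$.

**Theorem 1.** *If all capacities are at least $C$ and $\theta C\ge4$, Algorithm 1 runs in polynomial time and returns an advice $A$ of risk at most $me^{-C\psi(\theta)}$ with*

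$$\operatorname{val}(A)\ge\bigl(1-e^{-C\psi(\theta)}\bigr)\bigl((\theta-4/C)\,\mathrm{OPT}_1-1\bigr).$$

*In particular, fix $\alpha,\varepsilon>0$ and $0<\tau<\theta<\theta_\alpha$. If $C\ge\alpha\ln m$ and $m$ is large enough, the risk is at most $\varepsilon$ and the value is at least $\tau\,\mathrm{OPT}_1-1$.*

The proof uses two lemmas.

**Lemma 2.** *The solution found in line 1 has the following properties.*

1. *Its value is at least $(\theta-4/C)\,\mathrm{OPT}_1$.*
2. *There is a set $V\subseteq Y$ such that $s_{xy}>0$ only for $y\in V$, and every agent $x$ with an $E$-neighbor in $V$ satisfies $p_xs_x+\sum_{y\in V}z_{xy}=1$.*

**Proof of Lemma 2.** (1) Let $A^*$ attain $\mathrm{OPT}_1$. For each $T$ fix a maximum allocation $M_T$ in $E\cup A^*[T]$. Set $z_{xy}=\Pr[(x,y)\in M_T]$ on $E$ and $s_{xy}=\Pr[(x,y)\in M_T]/p_x$ on $E_R$.

An agent uses a relaxable pair only if it complies, so $s_x\le1$. Also, $s$ vanishes outside $A^*$, so the budget constraint holds. The other agent constraints hold, $\lambda_y\le c_y$, and the value is $\mathrm{OPT}_1$. Multiplying all variables by $\theta-4/C$ gives a feasible solution of (2).

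(2) Call $x$ *slack* if $p_xs_x+\sum_y z_{xy}<1$. Form a digraph with an arc $x\to y$ for each $(x,y)\in E$ and an arc $y\to x$ whenever $z_{xy}>0$. Let $V$ be the set of resources not reachable from a slack agent.

Suppose $s_{xy}>0$ for some $y\notin V$. Take a simple path from a slack agent to $y$. For a small $\eta>0$, raise $z$ by $\eta$ on its agent-to-resource arcs, lower $z$ by $\eta$ on its other arcs, and lower $s_{xy}$ by $\eta/p_x$. The solution stays feasible and every resource load is unchanged. The secondary objective decreases, a contradiction.

An agent with an $E$-neighbor in $V$ is not reachable. So it is not slack, and $z_{xy}=0$ for all $y\notin V$. ∎

**Lemma 3.** *In polynomial time one can choose for each agent an option of positive weight so that the chosen costs total at most $\beta$, and the sum $\lambda'$ of the chosen vectors satisfies*

$$\lambda'_y\le\lambda_y+4\quad(y\in Y),\qquad\sum_y\lambda'_y\ge\sum_y\lambda_y-1 .$$

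**Proof of Lemma 3.** Call an option *floating* if its weight lies in $(0,1)$, and let $f$ be the number of floating options. Call a coordinate *heavy* if the unweighted sum of the floating vectors exceeds 4 in that coordinate. While $f\ge4$, perturb the floating weights so as to preserve

- the total weight of each agent that has a floating option (at most $f/2$ equations);
- each heavy coordinate of the weighted vector sum (fewer than $f/4$ equations);
- the sum of all coordinates of the weighted vector sum (one equation).

There are fewer than $f$ equations, so a nonzero perturbation exists. Choose its sign so that the weighted cost does not increase, and move until a weight reaches 0 or 1. This decreases $f$.

When $f\le3$, at most one agent has floating options. Give it the cheapest of them. This does not increase the cost, and it changes the coordinate sum by at most 1. Each coordinate is unchanged while it is heavy, and it changes by at most 4 in total afterwards. ∎

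**Proof of Theorem 1.** For the analysis, let each agent independently *pick* at most one resource. An agent that is asked about $y$ and complies picks $y$. Any other agent $x$ picks $y$ with probability $d_x(y)$. The probabilities of an agent's picks are given by its chosen vector. So the number $L_y$ of agents that pick $y$ is a sum of independent 0/1 variables with mean $\lambda'_y\le\theta c_y$. By (1),

$$\Pr[L_y\ge c_y]\le e^{-C\psi(\theta)}.\tag{3}$$

Let $V$ be as in Lemma 2. Every asked agent that complies picks a resource in $V$. So does every agent $x$ with an $E$-neighbor in $V$. Indeed, if $p_xs_x<1$, then $d_x$ is a probability distribution on $V$. If $p_xs_x=1$, then $x$ is asked and complies with probability 1.

Suppose that no resource is picked beyond its capacity. Then the picks form an allocation in $E\cup A[T]$ that places every neighbor of $V$ in $V$. By Lemma 1(3) all relaxers are guaranteed, and by Lemma 1(2) the set $A[T]$ is safe. A union bound over (3) gives the bound on the risk.

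For the value, serve each agent whose pick $y$ is shared by fewer than $c_y$ other agents. This is an allocation. The picks are independent, so by (3) its expected size is at least $(1-e^{-C\psi(\theta)})\sum_y\lambda'_y$. Lemmas 2 and 3 give the bound on the value.

The last claim follows because $\alpha\psi(\theta)>1$ for $\theta<\theta_\alpha$. ∎

### 4.2 One-to-one allocations

Call an advice $A$ *direct* if $\mu(E\cup A)=\mu(E)+|A|$. Adding pairs of a single agent raises $\mu$ by at most 1. Hence a direct advice has at most one pair per agent, and each subset $F$ of it is direct. Every maximum matching in $E\cup F$ must use all of $F$. By Lemma 1(2), direct advice is strong.

Let $\nu$ be the largest size of a direct advice. The SNH-SB algorithm of [1] is designed to find such an advice, which can also be computed as follows. For each $i$, use minimum-cost matching to find a matching of size $\mu(E)+i$ in $E\cup E_R$ with the fewest relaxable pairs and, subject to that, the least cost. A direct advice of size $i$ exists exactly when this matching exists, has $i$ relaxable pairs, and costs at most $\beta$.

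**Theorem 2.** *Let $A_0$ be a largest direct advice in a one-to-one instance.*

1. *If all $p_x=p$, then $\operatorname{val}(A_0)\ge\min\{p,1/(1+p)\}\,\mathrm{OPT}_1$.*
2. *If all $p_x=p$, then $\operatorname{gain}(A_0)\ge p\operatorname{gain}(A)$ for every strong advice $A$.*
3. *For every advice $A$, we have $\mu(E\cup A_0)\ge\frac12\mu(E\cup A)$.*

Part (2) of the next lemma is the counterpart, for compliance by whole agents, of the lemma on minimal relaxations in [1].

**Lemma 4.** *Let $A$ be an advice in a one-to-one instance.*

1. *If $M$ is a maximum matching in $E$, then $\mu(E\cup A[T])\le\mu(E)+\nu+|X(M)\cap T|$ for every $T$.*
2. *If $A$ is strong, then $\mu(E\cup A)\le\mu(E)+\nu$.*

**Proof of Lemma 4.** (1) The graph $E\cup A[T]$ contains $\mu(E\cup A[T])-\mu(E)$ vertex-disjoint $M$-augmenting paths. Each contains a relaxable pair. Consider the paths that contain exactly one. Their relaxable pairs form a direct advice, so there are at most $\nu$ such paths. Every other path contains two agents of $T$, and only one agent of the path lies outside $X(M)$. So each of these paths meets $X(M)\cap T$.

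(2) Let $S=X(A)$. Augment a maximum matching of $E-S$ to a maximum matching $M$ of $E$, and let $I=S\setminus X(M)$. By Lemma 1(1),

$$|I|=|S|+\mu(E-S)-\mu(E)=\mu(E\cup A)-\mu(E).$$

The set $A[I]$ is safe and $\mu(E-I)=\mu(E)$. Hence $\mu(E\cup A[I])=\mu(E)+|I|$. A matching of this size has exactly $|I|$ relaxable pairs, and they form a direct advice. Thus $|I|\le\nu$. ∎

**Proof of Theorem 2.** If all $p_x=p$, then $\operatorname{val}(A_0)=\mu(E)+p\nu$. Taking expectations in Lemma 4(1) gives $\mathrm{OPT}_1\le(1+p)\mu(E)+\nu$, which proves part (1). Part (2) follows from Lemma 4(2). For part (3), Lemma 4(1) with $T=X$ gives $\mu(E\cup A)\le2\mu(E)+\nu$. ∎

## 5 Matching Hardness Results

All instances in this section have unit costs and $\beta=\infty$. To *split* an instance is to replace each resource $y$ by $c_y$ unit copies, each with the same compatible and relaxable pairs as $y$. Advice in a split instance may mention only some of the copies.

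### 5.1 Guarantees with bounded risk

**Theorem 3.** *Fix $\varepsilon,p\in(0,1)$ and $\alpha>0$. Unless P = NP, no polynomial-time algorithm for Bounded Risk has asymptotic ratio*

1. *greater than $\theta_\alpha$ on instances with all capacities at least $\alpha\ln m$; or*
2. *greater than $\min\{p,1/(1+p)\}$ on one-to-one instances with all $p_x=p$.*

*This remains true if the output is compared only with advice of risk at most $\exp(-n^{1/4})$.*

We build a market out of many small blocks. Ambitious advice makes a few blocks overflow, and a small common reserve could absorb the excess. However, the reserve is contested by other agents, and guaranteeing all of them requires a satisfying assignment.

**The lock.** Fix $p\in(0,1]$ and an integer $w\ge1$. Let $\varphi$ be a 3-CNF formula with $\ell\ge2$ clauses and at most $3\ell$ variables. Put $a=\lceil3\ell w/p\rceil$ and $t=\lceil3a\ell/p\rceil$. The lock has the following resources.

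| Resource | Capacity |
|---|---|
| the reserve $R$ | $\lceil(1-p)a\ell\rceil+(\ell+1)w$ |
| $S_u$, for each literal $u$ | $\lceil(1-p)t\rceil+w+a\ell$ |
| $W_i$, for each variable $i$ | $\lceil pt\rceil+w$ |

Each clause has a *group* of $a$ agents. They are compatible with $R$ and can relax to $S_u$ for each literal $u$ of the clause. Each of the two literals $u$ of a variable $i$ has a group of $t$ agents. They are compatible with $S_u$ and can relax to $W_i$. Lock agents have no other pairs. Among the lock resources, only $R$ will have pairs with outside agents.

For fixed $p$, the lock has $O(\ell^3w)$ agents and seats. Call $T$ *typical* if $\bigl||G\cap T|-p|G|\bigr|\le w$ for every group $G$. There are at most $7\ell$ groups, each of size $O(\ell^2w)$. If all $p_x=p$, Hoeffding's inequality gives

$$\Pr[T\text{ is not typical}]\le14\ell\exp(-\Omega(w/\ell^2)).\tag{4}$$

**Lemma 5.** *The following statements hold in any instance containing the lock, and also after splitting.*

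1. *If $\varphi$ is satisfiable, there are a set $V_\varphi$ of lock resources containing $R$, and an advice $A_\varphi$ to lock agents with all its pairs in $X\times V_\varphi$, with the following property. For every typical $T$, the lock agents that have a neighbor in $V_\varphi$ in $E\cup A_\varphi[T]$ can all be placed in $V_\varphi$, leaving $w$ seats of $R$ empty.*
2. *If $\varphi$ is unsatisfiable, $A$ is any advice, $T$ is typical and $H=E\cup A[T]$, then no maximum allocation in $H$ places an agent of $\Gamma(H)$ in $R$.*

**Proof of Lemma 5.** (1) Fix a satisfying assignment. Let $V_\varphi$ consist of $R$, all $W_i$, and the resources $S_u$ of true literals. Ask each true literal's group to relax to its $W_i$. Ask each clause group to relax to $S_u$ for one true literal $u$ of the clause. In a split instance, ask about all copies.

The groups of false literals have no neighbors in $V_\varphi$. In the other groups, place compliers in the requested resource and refusers in their compatible resource. The loads of $W_i$, $S_u$ and $R$ are at most

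$$pt+w,\qquad(1-p)t+w+a\ell,\qquad(1-p)a\ell+\ell w,$$

respectively. These fit, with $w$ seats of $R$ to spare.

(2) Suppose a maximum allocation $M$ places an agent of $\Gamma(H)$ in $R$. Every clause agent is compatible with every seat of $R$. By Lemma 1(4), all clause agents are in $\Gamma(H)$.

Call a literal $u$ *open* if $M$ places an agent of $\Gamma(H)$ in $S_u$. By Lemma 1(4), $M$ serves the whole group of an open literal. The groups of two opposite literals have $2t$ agents. The number of seats available to them is at most

$$2t-pt+2a\ell+3w+3\le2t-a\ell+3w+3<2t,$$

since $a\ell\ge12w$. So opposite literals cannot both be open.

As $\varphi$ is unsatisfiable, some clause has no open literal. All $a$ agents of that clause must be placed in $R$. So must the agents outside $T$ in the other clause groups. The load of $R$ is therefore at least

$$a+(\ell-1)\bigl((1-p)a-w\bigr)=(1-p)a\ell+pa-(\ell-1)w\ge(1-p)a\ell+(2\ell+1)w .$$

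This exceeds its capacity. ∎

**The blocks.** A block with parameters $K$, $J$ and $h\in\{0,K\}$ has a resource $Q$ of capacity $K$, together with $h$ *holders* and $J$ *newcomers*. If $h=K$, it also has a resource $Q'$ of capacity $K$. Holders are compatible with $Q$ and can relax to $Q'$. Newcomers have no compatible pairs and can relax to $Q$ and to $R$. By Lemma 1(3), holders belong to $\Gamma(E)$.

The *demand* of a block is the number of its asked newcomers in $T$ plus the number of its holders outside $T$. The block *overflows* if its demand exceeds $K$. If all $p_x=p$ and $i$ newcomers are asked, the demand is distributed as the independent sum

$$D(i)=\operatorname{Bin}(i,p)+\operatorname{Bin}(h,1-p).$$

**Lemma 6.** *Consider a lock together with any number of blocks, split or not.*

1. *Suppose $\varphi$ is satisfiable. Let $A^*$ consist of $A_\varphi$ and all relaxable pairs of block agents. If $T$ is typical and the overflowing blocks exceed $K$ by at most $w$ in total, then $A^*[T]$ is safe.*
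2. *Suppose $\varphi$ is unsatisfiable. For any advice $A$, if $T$ is typical and some block overflows, then $A[T]$ is not safe.*

**Proof of Lemma 6.** (1) Place the lock agents as in Lemma 5(1). In each block, place complying holders in $Q'$ and the other holders in $Q$. Place complying newcomers in $Q$ while there is room, and in $R$ after that. Apply Lemma 1(3) to $V_\varphi$ together with all block resources, and then apply Lemma 1(2).

(2) If $A[T]$ were safe, all agents counted in the demand of the overflowing block would be guaranteed. By Lemma 5(2), a maximum allocation places none of them in $R$. Their only other resource is $Q$, which is too small. ∎

The next lemma turns two tail estimates for one block into a hardness result.

**Lemma 7.** *Fix $\varepsilon,p\in(0,1)$ and $\gamma\in(0,1/2]$. Let the block parameters $K,h,J$ and an integer $1\le j\le J$ be functions of $B$, computable in time polynomial in $B$, with $K,J=O(\log B)$. Suppose that for all large $B$,*

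$$\Pr[D(J)>K]\le B^{-\gamma}\qquad\text{and}\qquad\Pr[D(j)>K]\ge B^{\gamma-1}.\tag{5}$$

*Let*

$$\tau>\limsup_{B\to\infty}\frac{h+p(j-1)}{h+pJ}.$$

*Consider the instances with all $p_x=p$ that consist of $B=\ell^{\lceil8/\gamma\rceil}$ blocks and a lock with $w=\lceil B^{1-\gamma/2}\rceil$. If a polynomial-time algorithm has asymptotic ratio $\tau$ on these instances, or on their splits, then P = NP. This holds even if the output is compared only with advice of risk at most $\exp(-n^{1/4})$.*

**Proof of Lemma 7.** We may assume that $\ell$ is large. Since $\ell\le B^{\gamma/8}$, the lock has $o(B)$ agents. Also $n=O(B\log B)$. Call a block *crowded* if at least $j$ of its newcomers are asked.

An advice with fewer than $w$ crowded blocks has value at most

$$B\bigl(h+p(j-1)\bigr)+o(B).\tag{6}$$

To see this, count all holders, all lock agents, and the expected number of asked newcomers that comply. The crowded blocks contain at most $wJ=o(B)$ newcomers.

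Suppose $\varphi$ is satisfiable. Under $A^*$, the total excess over $K$ is a sum of $B$ independent variables in $[0,J]$. By (5), its mean is at most $JB^{1-\gamma}\le w/2$. By Hoeffding's inequality, it exceeds $w$ with probability at most $\exp(-B^{1-\gamma}/(2J^2))$. In (4) we have $w/\ell^2\ge B^{5/8}$. By Lemma 6(1), the risk of $A^*$ is at most $\exp(-B^{1/3})\le\exp(-n^{1/4})$.

A safe outcome serves all holders and all complying newcomers. Hence $\operatorname{val}(A^*)\ge B(h+pJ)-o(B)$. The algorithm's value therefore exceeds (6), and its output has at least $w$ crowded blocks.

Suppose $\varphi$ is unsatisfiable, and consider an advice with at least $w$ crowded blocks. These blocks overflow independently. By (5), the probability that none overflows is at most $\exp(-wB^{\gamma-1})\le\exp(-B^{\gamma/2})$. By (4) and Lemma 6(2), the advice has risk $1-o(1)>\varepsilon$. So the algorithm's output has fewer than $w$ crowded blocks.

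Counting the crowded blocks in the output thus decides satisfiability. ∎

**Proof of Theorem 3.** We apply Lemma 7 to three kinds of blocks. In each case $\gamma$ is a sufficiently small constant.

(1) Let $\tau>\theta_\alpha$. Choose $\theta_\alpha<\theta<\theta'<1$ with $\theta/\theta'<\tau$. In this part we may choose the common probability $p$. Since $\psi(\theta)<1/\alpha$, we can take $p<\theta$ so small that

$$\psi_p:=\frac{\theta}{1-p}-1-\ln(\theta-p)<\frac1\alpha .$$

Take $h=0$, an integer $K\in[\alpha\ln(2B),\alpha\ln(2B)+2]$, $J=\lfloor\theta'K/p\rfloor$ and $j=\lceil\theta K/p\rceil$. For large $\ell$ we have $m\le2B$ and $w\ge K$, so all capacities are at least $\alpha\ln m$.

By (1), $\Pr[D(J)>K]\le B^{-\alpha\psi(\theta')}$. For the other estimate, use $(j-K)p\ge(\theta-p)K$, the inequality $1-p\ge e^{-p/(1-p)}$, and Stirling's formula:

$$\Pr[D(j)=K+1]\ge\frac{((j-K)p)^{K+1}}{(K+1)!}(1-p)^j\ge e^{-K\psi_p-O(\log K)}=B^{-\alpha\psi_p-o(1)}.$$

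Thus (5) holds. The ratio in Lemma 7 tends to $\theta/\theta'<\tau$.

(2) Here $p$ is given, and we use split instances. Let $K=\kappa\ln B+O(1)$, where $\kappa>0$ is so small that $\min\{p,1-p\}^{K+1}\ge B^{-1/2}$ for large $B$. Fix $\theta'\in(p,1)$.

First take $h=0$, $J=\lfloor\theta'K/p\rfloor$ and $j=K+1$. The mean of $D(J)$ is at most $\theta'K$, and $\Pr[D(j)>K]=p^{K+1}$. By (1) and the choice of $K$, condition (5) holds. The ratio tends to $p/\theta'$.

Next take $h=K$, $J=\lfloor\theta'K\rfloor$ and $j=1$. The mean of $D(J)$ is at most $(1-p+p\theta')K$, and $\Pr[D(1)>K]=p(1-p)^K$. Again (5) holds. The ratio tends to $1/(1+p\theta')$.

Taking $\theta'$ close to 1 excludes every ratio above $p$ and every ratio above $1/(1+p)$. ∎

### 5.2 Guarantees that tolerate a fixed number of refusals

**Theorem 4.** *Fix an integer $k\ge1$ and $\delta\in(0,1)$. Unless P = NP, no polynomial-time algorithm approximates one-to-one $k$-Tolerance within a factor $1/2+\delta$. If the objective is the number $\mu(E\cup A)-\mu(E)$ of added matches, none achieves a factor $n^{\delta-1}$. Both claims hold even if the output need only be 1-tolerant.*

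**Proof of Theorem 4.** Take the lock with $p=1$ and $w=k$, and $B=\ell^{\lceil4/\delta\rceil}$ blocks with $K=h=J=1$. Split the instance. Then $n=2B+O(\ell^3)$ and $B\le\mu(E)\le B+O(\ell^3)$. An advice that asks no newcomer yields size at most $B+O(\ell^3)$, and so adds $O(\ell^3)$ matches.

Suppose $\varphi$ is satisfiable. A set $T$ that omits at most $k$ agents is typical and causes a total excess of at most $k$. By Lemma 6(1), $A^*$ is $k$-tolerant. It yields size at least $2B$ and adds at least $B-O(\ell^3)$ matches. For large $\ell$, an algorithm with either of the stated ratios must therefore ask a newcomer.

Suppose $\varphi$ is unsatisfiable and a newcomer is asked. Let $T$ omit only the holder of its block. Then $T$ is typical and the block overflows. By Lemma 6(2), the advice is not 1-tolerant.

So the output asks a newcomer if and only if $\varphi$ is satisfiable. ∎

### 5.3 The strong guarantee

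The lock cannot help strong advice, since all of its agents may refuse. Instead we show that it is hard to find safe overbooking of the kind seen in Section 3.4.

**Theorem 5.** *Fix $p\in(0,1)$ and $\delta>0$. Unless P = NP, no polynomial-time algorithm approximates Strong Gain within a factor $p+\delta$ on one-to-one instances with all $p_x=p$. This holds even if each agent has at most one relaxable pair and the output $A$ need only satisfy $\Gamma(E)\subseteq\Gamma(E\cup A)$.*

Since each agent has at most one relaxable pair, the theorem applies to SNH-SB exactly as defined in [1].

We use the hardness of Label Cover, which follows from the PCP theorem [15] and parallel repetition [16]. An instance is a bipartite multigraph with $q$ edges and a relation $\Pi_e\subseteq\Sigma^2$ for each edge $e$. A labeling of the vertices by elements of $\Sigma$ *satisfies* $e$ if the labels of its ends form a pair in $\Pi_e$. For every $\sigma>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish two cases:

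- *Yes:* some labeling satisfies all edges.
- *No:* every labeling satisfies at most $\sigma q$ edges.

**The construction.** Choose positive integers $d,L$ with

$$(p+\delta)\bigl(1-(1-p)^L\bigr)>p+7/d,\tag{7}$$

and put $\sigma=d^{-3}$. Create $d$ *slots* for each edge, so that there are $N=dq$ slots in all. The instance has the following parts.

- Each slot $c$ has an agent $b_c$ and a resource $f_c$.
- Each vertex $u$ and label $i$ have a set $Z_{u,i}$ of $\deg(u)$ agents. These agents and the agents $b_c$ are the *claimants*.
- There is a set $P$ of $2q$ shared resources.
- For each slot $c$ of an edge $e=uv$ and each $(i,i')\in\Pi_e$, there are $L$ agents called *candidates*.

Each such candidate $x$ comes with two resources $h_x,y_x$ and an agent $g_x$. Its *home* $h_x$ is compatible with $x$, with $b_c$, and with all of $Z_{u,i}\cup Z_{v,i'}$. The agent $g_x$ is compatible with $y_x$, with $f_c$, and with all of $P$. The only relaxable pairs are the pairs $(x,y_x)$.

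Let $N_0$ be the number of candidates. For a set $S$ of candidates, let $F_S=\{(x,y_x):x\in S\}$. Let $s(S)$ be the number of slots that contain a member of $S$. Let $r(S)$ be the size of a maximum matching between the claimants and the homes of $S$. A slot is *overbooked* by $S$ if it contains at least two members of $S$.

In $E-S$, every $g_x$ can take $y_x$, and every candidate outside $S$ can take its home. The remaining homes are available only to claimants. Hence

$$\mu(E)=2N_0,\qquad\mu(E-S)+|S|=2N_0+r(S).\tag{8}$$

The graph $E\cup F_S$ has a vertex cover consisting of all homes, the resources $y_x$ for $x\in S$, the agents $g_x$ for $x\notin S$, the resources $f_c$ of slots met by $S$, and $P$. Therefore

$$\mu(E\cup F_S)\le2N_0+s(S)+2q.\tag{9}$$

**Lemma 8.**

1. *In the Yes case, some strong advice has gain at least $(1-(1-p)^L)N$.*
2. *In the No case, if $\Gamma(E)\subseteq\Gamma(E\cup F_S)$, then $S$ overbooks at most $5q$ slots.*

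**Proof of Lemma 8.** (1) Fix a labeling that satisfies all edges. In each slot, ask the $L$ candidates that agree with it. The sets $Z_{u,i}$ selected by the labeling contain $\sum_u\deg(u)=2q$ agents. Fix a bijection $\pi$ from these agents to $P$.

Let $S$ be any subset of the asked candidates. Match $r(S)$ claimants to homes of $S$. Whenever a claimant $b$ takes $h_x$, move $x$ to $y_x$. Move $g_x$ to $f_c$ if $b=b_c$, and to $\pi(b)$ otherwise. For every other candidate $x$, keep $x$ at home and $g_x$ in $y_x$.

This is a matching of size $2N_0+r(S)$. By (8) and Lemma 1(1) and (2), $F_S$ is safe. So the advice is strong. The claimants $b_c$ show that $r(S)\ge s(S)$. Each slot contains an asked complier with probability $1-(1-p)^L$, which gives the bound on the gain.

(2) Each $g_x$ is in $\Gamma(E)$, because it is the only $E$-neighbor of $y_x$. Suppose a maximum matching in $E\cup F_S$ misses some $x\in S$. Then it gives $y_x$ to $g_x$. Giving $y_x$ to $x$ instead produces a maximum matching that misses $g_x$, contrary to the assumption. Thus $S\subseteq\Gamma(E\cup F_S)$. By Lemma 1(1), (8) and (9),

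$$r(S)\le s(S)+2q .$$

By König's theorem, the graph between the claimants and the homes of $S$ has a vertex cover $U$ of size at most $s(S)+2q$. For each slot $c$ met by $S$, let $k_c$ count the members of $U$ among $b_c$ and the homes of that slot. Then $k_c\ge1$. It follows that at most $2q$ slots have $k_c\ge2$, and that $U$ contains at most $2q$ agents from the sets $Z_{u,i}$.

Define lists $\Lambda(u)=\{i:Z_{u,i}\subseteq U\}$. Then

$$\sum_{e=uv}\bigl(|\Lambda(u)|+|\Lambda(v)|\bigr)=\sum_u\deg(u)|\Lambda(u)|\le2q.\tag{10}$$

Call an edge $e=uv$ *listed* if $\Pi_e$ meets $\Lambda(u)\times\Lambda(v)$. An overbooked slot with $k_c=1$ contains a member of $S$ whose home is outside $U$. All claimants of that home are in $U$, so the edge of the slot is listed.

By (10), at most $2q/d$ edges have $|\Lambda(u)|+|\Lambda(v)|>d$. Choose a uniformly random label from each nonempty list, independently. Every other listed edge is then satisfied with probability at least $d^{-2}$, so there are at most $\sigma d^2q=q/d$ of them. Thus at most $3q/d$ edges are listed, and they have at most $3q$ slots. In total, at most $2q+3q$ slots are overbooked. ∎

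**Proof of Theorem 5.** By (9), an advice that overbooks at most $5q$ slots has gain at most

$$pN+5q+2q=(p+7/d)N.$$

In the Yes case, Lemma 8(1) and (7) show that the output of a $(p+\delta)$-approximation has a larger gain. So it overbooks more than $5q$ slots. In the No case it overbooks at most $5q$ slots, by Lemma 8(2). Counting the overbooked slots distinguishes the two cases. ∎

## 6 Conclusion

Assuming P ≠ NP, we determined four approximation thresholds for a facilitator that gives one round of advice and expects refusals. On one-to-one platforms, direct advice has the best worst-case ratio achievable in polynomial time in each of the three settings considered. When compliance is independent and all capacities are much larger than $\ln m$, both promises can be kept with high probability at almost no loss in expected size.

Three questions remain open. The first is the threshold of Bounded Risk when both $\alpha$ and a common probability $p$ are fixed. The second is the threshold for strong advice when the objective is the expected total size rather than the gain. The third is how the thresholds change if the risk is bounded for each agent separately rather than for all promises together.
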